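\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\begin{document}
\title{Pitman efficiency of smoothed two-sample tests:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moriyama and Maesono showed that kernel smoothing changes neither the Pitman efficiency nor the null limit law of the median test and of Wilcoxon's rank sum test. We give a short proof. Deleting one or two observations decouples them from the pooled median, and this yields exact formulas for the slope of the mean and for the mean square of the smoothing error. No Bahadur representation and no expansion of the variance are needed.
\end{abstract}

Consider two independent random samples, $X_1,\dots,X_m$ from a distribution function $F$ with density $f$ and $Y_1,\dots,Y_n$ from $F(x-\theta)$, and the problem of testing $H_0:\theta=0$ against $H_1:\theta>0$. Throughout, $m,n\ge3$, and limits are taken as $N=m+n\to\infty$ with $m/N\to\lambda\in(0,1)$. The median test and Wilcoxon's rank sum test for this problem have discrete $p$-values. Following the one-sample construction of Maesono et al.~\cite{MML}, Moriyama \& Maesono \cite{MM} replaced the indicator functions in both statistics by integrated kernels. Their main result is that the smoothed tests keep the Pitman efficiencies of the discrete ones and are asymptotically distribution-free.

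The hard case is the median test (Theorems 1 and 2 of \cite{MM}, called 2.3 and 2.4 in its appendix), because every summand contains the pooled median. The proof in \cite{MM}, the only one we know, expands the kernel around the population median. It then inserts the representations of Bahadur \cite{Ba} and Liu \& Yin \cite{LY} and the moment expansions of Reiss \cite{Re}, and evaluates the variance term by term.

We use instead the fact that the kernel is one-sided. A summand vanishes unless its observation lies below the median, and in that case the median is an order statistic of the \emph{other} observations. This deletion device is borrowed from the analysis of priority sampling by Duffield et al.~\cite[Lemma 1 and Section 2.4]{DLT}. The plan of comparing the smoothed and discrete statistics in mean square is already present in \cite{MML} and \cite{MM}. Section 2 treats the median test, and Section 3 treats Wilcoxon's test, for which no decoupling is needed.

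\section{The median and Wilcoxon's rank sum tests}

Write $Z_{(1)}<\dots<Z_{(N)}$ for the ordered pooled sample and put $r=\lfloor N/2\rfloor$. Ties have probability zero and are ignored. The pooled median $Z$ is $Z_{(r+1)}$ for odd $N$ and $(Z_{(r)}+Z_{(r+1)})/2$ for even $N$. With $\psi^*$ the indicator function of $(0,\infty)$, the two statistics are
$$M^\dagger=\sum_{i=1}^m\psi^*(Z-X_i),\qquad W_2=\sum_{i=1}^m\sum_{j=1}^n\psi^*(Y_j-X_i).$$
As in \cite{MM}, the Pitman efficiency of a statistic $T$ is
$$e_P[T]=\lim_{N\to\infty}\frac{s[T]}{\sqrt{NV_0[T]}},\qquad s[T]=\frac{\partial}{\partial\theta}E_\theta[T]\Big|_{\theta=0},$$
where $V_0$ is the variance under $H_0$. For $e_P[T]$ to be defined, the slope $s[T]$ must exist and be finite for all large $N$. Put
$$E_1=\frac m2\Bigl(1-\frac1N\Bigr),\quad V_1=\frac{mn}{4N},\qquad E_2=\frac{mn}2,\quad V_2=\frac{mnN}{12}.$$

We use the following textbook facts on the discrete statistics under $H_0$ (H\'ajek et al.~\cite{HSS}). The statistic $M^\dagger$ is hypergeometric, with mean $E_1+O(1)$ and variance $V_1(1+o(1))$. The statistic $W_2$ has mean $E_2$ and variance $mn(N+1)/12$. After standardization, both converge in law to the standard normal distribution $\Phi$. We also use Hoeffding's inequality \cite{Ho}: a sum of $N$ independent indicators deviates from its mean by $\epsilon N$ or more with probability at most $2e^{-2\epsilon^2N}$.

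\section{Smoothed median test}

\subsection{The test statistic}

Let $k^*$ vanish on $(-\infty,0]$ and have integral one. It may take negative values. For a bandwidth $h=h_N>0$, the statistic of \cite{MM} is
$$\widetilde M=\sum_{i=1}^mK^*\Bigl(\frac{Z-X_i}h\Bigr),\qquad K^*(u)=\int_{-\infty}^uk^*(t)\,dt.$$
We take $(1+t^2)k^*(t)$ to be bounded and integrable, and write $A^*_{1,1}=\int tk^*(t)\,dt$.

\begin{remark}
The regularity of $k^*$ is left implicit in \cite{MM}, where the proof uses its derivative and its second and higher moments. Every kernel proposed there is bounded and has compact support or exponential decay, so it meets our condition.
\end{remark}

\subsection{Asymptotic properties}

Let $\xi$ be the $r$th smallest of the observations other than $X_1$, and let $\eta$ be the $(r-1)$th smallest of those other than $X_1,X_2$. For every $\theta$, $\xi$ is independent of $X_1$, and $\eta$ is independent of $(X_1,X_2)$.

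\begin{lemma}\label{del}
If $N$ is odd and the function $g$ vanishes on $(-\infty,0]$, then
$$g(Z-X_1)=g(\xi-X_1),\qquad g(Z-X_1)g(Z-X_2)=g(\eta-X_1)g(\eta-X_2).$$
\end{lemma}
\noindent{\it Proof.} This is a count of ranks, given in the Appendices.

\medskip
The lemma reduces the first two moments of $\widetilde M$ to those of a kernel estimator at a fixed point, and the main theorem follows.

\begin{theorem}\label{med}
Suppose that $f$ is continuously differentiable near the median $z_0$ of $F$, with $f(z_0)>0$. Suppose also that either $h=o(N^{-1/2})$, or $A^*_{1,1}=0$ and $h=o(N^{-1/4})$. Then the following hold.
\begin{enumerate}
\item[(i)] $E_\theta[(\widetilde M-M^\dagger)^2]=o(N)$ along every sequence $\theta=\theta_N\to0$, and in particular under $H_0$.
\item[(ii)] $\sup_x\bigl|P_0[V_1^{-1/2}(\widetilde M-E_1)<x]-\Phi(x)\bigr|\to0$.
\item[(iii)] Whenever $e_P[M^\dagger]$ is defined, as it always is for bounded $f$,
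$$e_P[\widetilde M]=e_P[M^\dagger]=2\sqrt{\lambda(1-\lambda)}\,f(z_0).$$
\end{enumerate}
\end{theorem}
\noindent{\it Proof.} The three parts are read off from the exact formulas (\ref{square}) and (\ref{slope}) in the Appendices.

\medskip
Parts (iii) and (ii) are Theorems 1 and 2 of \cite{MM}, and the value of $e_P[M^\dagger]$ goes back to Mood \cite{Mo}. The further hypotheses in \cite{MM}, which concern $f$ at the pooled population median under $H_1$, are not needed. Part (i) shows in addition that the two standardized statistics have the same limit laws under local alternatives.

\begin{remark}
Theorem 3 of \cite{MM} asserts a gain of order $h$ in local power when $A^*_{1,1}=0$ and $A^*_{1,1,1}=\int tk^*(t)K^*(t)\,dt$ is positive. Integration by parts gives
$$A^*_{1,1,1}=A^*_{1,1}-\frac12\int_0^\infty\{1-K^*(t)\}^2dt<A^*_{1,1}.$$
Hence no kernel satisfies both conditions, contrary to Remark 2 of \cite{MM}, and that theorem holds vacuously.
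\end{remark}

\section{Smoothed Wilcoxon's rank sum test}

Let $k$ be a bounded, integrable and symmetric kernel with integral one, and put
$$\widetilde W_2=\sum_{i=1}^m\sum_{j=1}^nK\Bigl(\frac{Y_j-X_i}h\Bigr),\qquad K(u)=\int_{-\infty}^uk(t)\,dt.$$
The next result contains Theorem 4 of \cite{MM}. It needs no smoothness of $f$ and no rate for $h$.

\begin{theorem}\label{wil}
If $h\to0$, then $V_2^{-1/2}(\widetilde W_2-E_2)$ converges in law to $\Phi$ under $H_0$, and $e_P[\widetilde W_2]=e_P[W_2]$ whenever the latter is defined.
\end{theorem}
\noindent{\it Proof.} A mean square comparison suffices again; it is given in the Appendices.

\medskip
Theorems \ref{med} and \ref{wil} make up the main result. Two second-order statements on $\widetilde W_2$ are also made in \cite{MM}. We do not treat its Theorem 6, which compares local powers to order $o(h)$. We recover the rate in its Theorem 5, but with smoothness assumed on the whole line. The statement in \cite{MM} asks for smoothness only near the origin, and we do not claim that version.

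\begin{theorem}\label{rate}
Let $f$ be bounded and $\int t^4|k(t)|\,dt<\infty$. Suppose that either $f'$ is bounded and $h=o(N^{-1/2})$, or $f'''$ is bounded, $\int t^2k(t)\,dt=0$ and $h=o(N^{-1/4})$. Then
$$\sup_x\bigl|P_0[V_2^{-1/2}(\widetilde W_2-E_2)<x]-\Phi(x)\bigr|=o(N^{-1/2}).$$
\end{theorem}
\noindent{\it Proof.} A fourth moment bound, given in the Appendices, transfers the known rate for $W_2$ to $\widetilde W_2$.

\section{Appendices}

Below, $C$ and $c$ are positive constants that do not depend on $N$, and $E[U;A]$ is the expectation of $U$ times the indicator of $A$.

\bigskip
\noindent{\bf Proof of Lemma \ref{del}}

\medskip
Let $j=1$ or $2$. The observations $X_1,\dots,X_j$ are all below $Z$, that is, among the $r$ smallest, if and only if they are all below the $(r+1-j)$th smallest of the others. In that case the latter has rank $r+1$ in the pooled sample, so it equals $Z$. In the opposite case both sides of the identity vanish. \hfill$\Box$

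\bigskip
\noindent{\bf Proof of Theorem \ref{med}}

\medskip
We first take $N$ odd, as is done in \cite{MM}, and in (iii) we first take $f$ bounded. Both restrictions are removed at the end.

Fix $\delta>0$ such that $f$ is continuously differentiable on $[z_0-2\delta,z_0+2\delta]$, and put $I=[z_0-\delta,z_0+\delta]$. The random interval $R=[Z_{(r-2)},Z_{(r+1)}]$ contains $Z$, $\xi$ and $\eta$. For each fixed $\epsilon>0$ we have $F(z_0-\epsilon)<1/2<F(z_0+\epsilon)$. Hoeffding's inequality for the numbers of observations below $z_0\pm\epsilon$ therefore gives, when $\theta\to0$,
\begin{equation}\label{conc}
P_\theta\bigl[R\not\subset[z_0-\epsilon,z_0+\epsilon]\bigr]=O(e^{-cN}).
\end{equation}

\medskip
\noindent{\it Parts (i) and (ii).} We have $\widetilde M-M^\dagger=\sum_i\ell(Z-X_i)$, where
$$\ell(u)=K^*(u/h)-\psi^*(u)=\int k^*(t)\{\psi^*(u-ht)-\psi^*(u)\}\,dt.$$
This function satisfies $|\ell|\le C$ and vanishes for $u\le0$. By Fubini's theorem,
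\begin{align}
b(z)&:=E[\ell(z-X_1)]=\int k^*(t)\{F(z-ht)-F(z)\}\,dt,\label{b}\\
a(z)&:=E|\ell(z-X_1)|\le\int|k^*(t)|\,|F(z-ht)-F(z)|\,dt.\label{a}
\end{align}
Expanding the square and applying Lemma \ref{del} with $g=\ell$, we get
\begin{equation}\label{square}
E_\theta[(\widetilde M-M^\dagger)^2]=mE_\theta[\ell(\xi-X_1)^2]+m(m-1)E_\theta[b(\eta)^2].
\end{equation}
The first term is at most $Cm\sup a$, and $\sup a\to0$ by (\ref{a}) because $F$ is uniformly continuous. For the second term, note that
$$|F(z-u)-F(z)+uf(z)|\le Cu^2\qquad(z\in I,\ u\in\mathbb R).$$
This is Taylor's theorem for $|u|\le\delta$, and for $|u|>\delta$ it holds because the left side is at most $1+C|u|$. Hence, under either bandwidth condition,
$$b(z)=-hA^*_{1,1}f(z)+O(h^2)=o(N^{-1/2})\quad\text{uniformly on }I.$$
Since $|b|\le C$, (\ref{conc}) gives $E_\theta[b(\eta)^2]=o(N^{-1})$, and (i) follows.

By (i), $V_1^{-1/2}(\widetilde M-M^\dagger)\to0$ in mean square under $H_0$. Thus $V_0[\widetilde M]/V_1\to1$, and $V_1^{-1/2}(\widetilde M-E_1)$ inherits the limit law $\Phi$ from $M^\dagger$. As $\Phi$ is continuous, the convergence is uniform, which is (ii).

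\medskip
\noindent{\it Part (iii).} Realize all the alternatives on one probability space by adding $\theta$ to the $Y$'s of a null sample. Write $\xi_\theta$ for the resulting value of $\xi$, and $\xi=\xi_0$. Put
$$F_h(z)=E\Bigl[K^*\Bigl(\frac{z-X_1}h\Bigr)\Bigr],\qquad f_h(z)=\int k^*(t)f(z-ht)\,dt.$$
The functions $F_h$ and $F$ are Lipschitz, with derivatives $f_h$ and $f$ almost everywhere. By Lemma \ref{del},
\begin{equation}\label{mean}
E_\theta[\widetilde M]=mE[F_h(\xi_\theta)],\qquad E_\theta[M^\dagger]=mE[F(\xi_\theta)].
\end{equation}
The map $\theta\mapsto\xi_\theta$ is nondecreasing and $1$-Lipschitz. Near $\theta=0$ it equals $\xi+\theta J$, where $J$ is the indicator that $\xi$ is one of the $Y$'s. Under $H_0$ the ranks are independent of the order statistics, so $J$ is independent of $\xi$ and has mean $n/(N-1)$. Since $\xi$ has a density, dominated convergence gives
\begin{equation}\label{slope}
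s[\widetilde M]=\frac{mn}{N-1}E_0[f_h(\xi)],\qquad s[M^\dagger]=\frac{mn}{N-1}E_0[f(\xi)].
\end{equation}
By (\ref{conc}), $\xi-ht\to z_0$ in probability for each $t$. Both expectations in (\ref{slope}) therefore tend to $f(z_0)$, again by dominated convergence. Dividing by $\sqrt{NV_1}=\sqrt{mn}/2$ proves (iii).

\medskip
\noindent{\it Unbounded densities.} Only (iii) is affected. The first formula in (\ref{slope}) remains valid, because $K^*$, and hence $F_h$, is Lipschitz. From $\int k^*=1$ and $|k^*(t)|\le C/(1+t^2)$ we get, uniformly for $z\in I$,
$$|f_h(z)-f(z)|\le C\int_0^{\delta/h}\frac{ht}{1+t^2}\,dt+C\int_{\delta/h}^\infty\frac{f(z-ht)+f(z)}{t^2}\,dt\to0.$$
Also $F$ is Lipschitz near $I$. So the event $\xi\in I$ contributes $mn\{f(z_0)+o(1)\}/(N-1)$ to each slope. Its complement contributes $O(m\epsilon_N)$, where
$$\epsilon_N=\sup_{u>0}\,u^{-1}E_0[F(\xi)-F(\xi-u);\ \xi\notin I].$$
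For $M^\dagger$ this follows by taking left difference quotients in (\ref{mean}), since $\xi-u\le\xi_{-u}\le\xi$. For $\widetilde M$ it follows from an integration by parts:
$$|f_h(z)|\le C\int_0^\infty\frac{f(z-ht)}{1+t^2}\,dt=C\int_0^\infty\frac{F(z)-F(z-ht)}{ht}\,\frac{2t^2}{(1+t^2)^2}\,dt.$$

It remains to show that $\epsilon_N\to0$. Fix for the moment one pair $(m,n)$, with sum $N_0$, for which $s[M^\dagger]$ exists. Since $r-M^\dagger$ counts the $Y$'s below $Z$, the slope also exists for the pair $(n,m)$, so we may suppose that $n\ge r$. Let $B$ be the event that, in the null sample, the $r$ smallest observations other than $X_1$ are all $Y$'s. It has positive probability and is independent of $\xi$. On $B$ we have $\xi_{-u}=\xi-u$ for all $u>0$. Hence, by (\ref{mean}),
$$mP_0[B]\,E_0[F(\xi)-F(\xi-u)]\le E_0[M^\dagger]-E_{-u}[M^\dagger]\le Cu\qquad(u>0),$$
and so $\epsilon_{N_0}<\infty$. For general $N$ the null density of $\xi$ is $r\binom{N-1}{r}F^{r-1}(1-F)^{N-1-r}f$. For $N>N_0$ this is at most $CN\{4F(1-F)\}^{(N-N_0-1)/2}$ times the density for $N_0$. That factor tends to zero uniformly outside $I$, so $\epsilon_N\to0$.

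\medskip
\noindent{\it Even $N$.} The events $X_1<Z$ and $X_1<\xi$ still coincide, so everything proved about $s[M^\dagger]$ and $\epsilon_N$ stands.

For (i), redefine $\eta$ as the pooled median after $X_1$ and $X_2$ have been moved to $-\infty$. Then $\eta\le Z$ and $\eta\in R$. Put $d_i=\ell(Z-X_i)$ and $d_i'=\ell(\eta-X_i)$. If $X_1$ and $X_2$ are both below $Z_{(r)}$, then $\eta=Z$. If one of them is above $Z_{(r)}$, then $d_1d_2=d_1'd_2'=0$. So the two products agree unless $X_1$ or $X_2$ equals $Z_{(r)}$.

Both $|d_2|$ and $|d_2'|$ are at most $\rho=\sup_{z\in R}|\ell(z-X_2)|$. We have $E_\theta[\rho]\to0$ by (\ref{conc}), because $\ell$ is bounded and tends to zero uniformly outside each neighborhood of $0$. In particular $E_\theta[d_2^2]\to0$. Moreover $\rho$ is symmetric in $X_1,X_3,\dots,X_m$, at most one of which equals $Z_{(r)}$. Thus
$$E_\theta|d_1d_2-d_1'd_2'|\le CE_\theta[\rho;\ X_1=Z_{(r)}]\le\frac{CE_\theta[\rho]}{m-1}=o(N^{-1}).$$
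The left side of (\ref{square}) is therefore $m(m-1)E_\theta[b(\eta)^2]+o(N)$, and (i) and (ii) follow as before.

For (iii), let $\xi-2G$ be the $(r-1)$th smallest observation other than $X_1$. If $X_1<\xi$, then $Z-X_1=\max\{\xi-G-X_1,(\xi-X_1)/2\}$, and otherwise both sides are negative. Hence $E_\theta[\widetilde M]=mE_\theta[H(\xi,G)]$, where
\begin{align*}
H(z,y)&=E\bigl[K^*\bigl(h^{-1}\max\{z-y-X_1,(z-X_1)/2\}\bigr)\bigr]\\
&=\int k^*(t)F\bigl(z-ht-\min(ht,y)\bigr)\,dt.
\end{align*}
The function $H$ is Lipschitz, hence differentiable almost everywhere, and $(\xi,G)$ has a density. The $\theta$-derivatives of $\xi$ and $G$ at $0$ depend only on the ranks and have means $n/(N-1)$ and $0$. So the first formula in (\ref{slope}) holds with $\partial_zH(\xi,G)$ in place of $f_h(\xi)$. Now substitute $\tau=t+\min(t,y/h)$, for which $1\le d\tau/dt\le2$. This turns $\partial_zH(z,y)$ into $f_h(z)$ for another kernel on $(0,\infty)$, which has integral one and is bounded in absolute value by $C/(1+\tau^2)$, uniformly in $y$ and $h$. The estimates for unbounded densities used only these properties, and they apply to bounded densities too. This proves (iii). \hfill$\Box$

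\bigskip
\noindent{\bf Proof of Theorem \ref{wil}}

\medskip
Define $\ell$, $b$ and $a$ as above, with $k$ in place of $k^*$. Then (\ref{b}) and (\ref{a}) hold for $k$, and $\ell(-u)=-\ell(u)$ for $u\ne0$. Under $H_0$ the terms of $\widetilde W_2-W_2=\sum_{i,j}\ell(Y_j-X_i)$ have mean zero, and each is independent of all but $N-1$ of them. Hence
$$E_0[(\widetilde W_2-W_2)^2]\le CmnN\sup a=o(N^3).$$
This gives the limit law, and also $V_0[\widetilde W_2]/V_0[W_2]\to1$.

We have $E_\theta[W_2]=mnQ(\theta)$ with $Q(\theta)=\int F(y+\theta)f(y)\,dy$. If $s[W_2]$ exists, Fatou's lemma shows that $\int f^2<\infty$. Then $Q'(\theta)=\int f(y+\theta)f(y)\,dy$ is bounded and continuous. Since $E_\theta[\widetilde W_2]=mn\int k(t)Q(\theta-ht)\,dt$, we obtain
$$\frac{s[\widetilde W_2]}{s[W_2]}=\frac1{Q'(0)}\int k(t)Q'(-ht)\,dt\to1.$$
The two efficiencies are therefore equal. \hfill$\Box$

\bigskip
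\noindent{\bf Proof of Theorem \ref{rate}}

\medskip
By (\ref{a}), $\sup a=O(h)$. By (\ref{b}) and Taylor's theorem, $\sup|b|$ is $O(h^2)$ in the first case and $O(h^4)$ in the second, so it is $O(N^{-1})$ in both.

Expand $E_0[(\widetilde W_2-W_2)^4]$, and regard each product of four factors $\ell(Y_j-X_i)$ as a multigraph with four edges, whose vertices are the observations involved. There are finitely many shapes. A component consisting of a single edge makes the expectation zero, so suppose there is none. Then there are at most two components. Integrating out a vertex of degree one gives a factor $\pm b=O(N^{-1})$, which offsets the at most $N$ choices for that vertex.

At most four vertices have degree two or more. A shape with at most three such vertices contributes $O(N^3)$. A shape with four has no other vertices, and it has a spanning forest with at least two edges. Bounding the other edges by constants and integrating along the forest shows that it contributes $O(N^4(\sup a)^2)$. Thus
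$$E_0[(\widetilde W_2-W_2)^4]=O(N^3+N^4h^2)=o(N^{7/2}),$$
and Markov's inequality gives $P_0[|\widetilde W_2-W_2|>\epsilon N]=o(N^{-1/2})$ for each $\epsilon>0$.

For the discrete statistic, the null expansion of Bickel \& van Zwet \cite{BZ}, whose term of order $N^{-1/2}$ vanishes for Wilcoxon scores, gives
$$\sup_x\bigl|P_0[V_2^{-1/2}(W_2-E_2)<x]-\Phi(x)\bigr|=O(N^{-1}).$$
Since $\Phi$ is Lipschitz and $NV_2^{-1/2}=O(N^{-1/2})$, the supremum in the theorem is at most $C\epsilon N^{-1/2}+o(N^{-1/2})$. As $\epsilon$ is arbitrary, the result follows. \hfill$\Box$

\end{document}
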